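# Repeated Jaccard filtering: a critical threshold, and Ricci flow on locally homogeneous manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to clean a noisy network is to delete the edges whose endpoints share few neighbors. Parthasarathy, Sivakoff, Tian and Wang proved that one round of this *Jaccard filtering* restores the shortest path metric of a randomly perturbed $r$-neighborhood graph within a factor of 2. We ask what happens when the filter is fed its own output.

Take $n$ points on a closed Riemannian manifold of dimension $m\ge2$, with $r\to0$, degrees much larger than $\ln n$, and a vanishing proportion of inserted edges. We find an explicit critical threshold. Below it, the factor 2 survives every round. Above it, every constant-factor guarantee is eventually lost.

Our main result concerns the critical window. Suppose that the manifold is locally homogeneous, the sample is uniform, $n\ge\exp(C/r^2)$, and the insertion probability is at most $r^{m+3}$. Then over order $r^{-2}$ rounds the shortest path metric follows a rescaled Ricci flow with error $O(r)$, as long as that flow expands in every direction. The same holds if each round simply discards a suitable fraction of the lowest-ranked edges.

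## 1 Introduction

A network often stands in for a space that cannot be observed directly. Its nodes are samples from the space, and its edges record, with errors, which samples are close. A few false edges can ruin the shortest path metric, so one usually cleans the network first.

Parthasarathy, Sivakoff, Tian and Wang [16] analyzed one of the simplest cleaning rules. Their hidden graph is the $r$-neighborhood graph of a sample from a doubling measure, and it is observed after independent deletions and insertions. The rule keeps an edge when the Jaccard index of the neighborhoods of its endpoints is at least $\tau$. For suitable parameters, one round recovers the hidden shortest path metric within a factor of 2.

Deleting edges changes the Jaccard indices of the remaining edges. The output of the filter therefore need not pass the filter. This paper asks: *what becomes of the metric if we keep filtering?*

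**Our work.** We take the hidden space to be a closed Riemannian manifold of dimension $m\ge2$. Let $p$ and $q$ be the deletion and insertion probabilities.

1. There is a critical threshold $\tau_c$ depending only on $m$ and $p$. Suppose $r\to0$, $nr^m\gg\ln n$ and $q\ll r^m$. For $\tau<\tau_c$, every iterate is a 2-approximation. For $\tau>\tau_c$, the connection radius shrinks geometrically (Theorem 3.3).

2. Within $O(r^2)$ of $\tau_c$, curvature decides which edges go. For uniform sampling, one round is a step of length $r^2/(8(m+1))$ of the equation
$$\partial_tg=-2\,\mathrm{Ric}+2\Big(\sigma-\frac{R}{m+2}\Big)g.$$
Here $R$ is the scalar curvature and $\sigma$ measures the offset from $\tau_c$. The right side must be positive definite, since the filter only deletes edges. On every closed manifold we prove this for the first $c\ln(1/r)$ rounds, when $q\le r^{m+3}$ and $nr^{m+6}\ge C\ln n$ (Theorem 3.5).

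3. On a locally homogeneous manifold, with $n\ge\exp(C/r^2)$, we prove it for order $r^{-2}$ rounds, long enough to change the shape of the space (Theorem 4.4). The threshold need not be tuned: one may instead delete a fraction of order $r^2$ of the lowest-ranked edges in each round. For instance, this can turn a sample of any left-invariant metric on $S^3$ into a graph whose metric is nearly round (Corollary 4.5).

**Remarks and discussion.** Work since [16] has enlarged the admissible noise [12], pruned edges by Ollivier curvature [18], and estimated latent distances much more precisely [4, 10]. These results design estimators and do not address the dynamics of the Jaccard filter. The fact that common neighbors measure short distances, which underlies Theorem 3.3, is central to [4]. Ranking edges by Jaccard index is used for sparsification in [19], and repeated removal of poorly clustered edges is used to find dense clusters in [7, 17].

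Pal et al. [15] proposed the Jaccard index as a cheap substitute for Ollivier curvature, which converges to Ricci curvature on suitable random geometric graphs [9]. Discrete Ricci flows such as [14] compute a curvature and update edge weights by it. Ge, Jia and Li [6] prove that a circle-packing flow on surfaces converges to the flow of Hamilton [8]. Such schemes are built to imitate Ricci flow. The Jaccard filter has no weights and only deletes edges. We know of no earlier Ricci flow limit for a process of that kind. It resembles the thresholding scheme of Merriman, Bence and Osher for mean curvature flow [13].

The main difficulty is that filtered neighborhoods are no longer balls, so errors in their shape could accumulate. In flat space, one round replaces a neighborhood by one of its convolution bodies (see [20]). We show that, near a ball, this operation damps every deformation except the ellipsoidal ones, which we absorb into the metric. The use of spherical harmonics together with re-centering at an ellipsoid follows the treatment of intersection bodies by Fish, Nazarov, Ryabogin and Zvavitch [5].

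## 2 Model for repeated filtering

Let $(M,g_0)$ be a closed connected Riemannian manifold of dimension $m\ge2$. Let $\mu$ be a probability measure with a continuous positive density $\rho$. For a metric $g$, put
$$D_g(\ell)=\{(x,y):d_g(x,y)\le\ell\},\qquad D(\ell)=D_{g_0}(\ell).$$

**Network model.** We use the model of [16]. The set $V$ consists of $n$ independent samples from $\mu$. The true graph $G^*$ joins the pairs in $D(r)$. The observed graph $\widehat G$ keeps each edge of $G^*$ with probability $a=1-p$ and contains each other pair with probability $q$, all independently. We fix $p\in[0,1)$ throughout.

For a graph $H$ on $V$, let $d_H$ be its shortest path metric and $\|H\|$ its number of edges. We call $d_H$ a *$c$-approximation* if $d_{G^*}/c\le d_H\le c\,d_{G^*}$.

**Definition 2.1 (Repeated filtering).** The Jaccard index of two distinct vertices of $H$ is
$$J_H(x,y)=\frac{|N_H(x)\cap N_H(y)|}{|N_H(x)\cup N_H(y)|}.$$
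Set $G_0=\widehat G$. Under the *threshold rule*, $G_{k+1}$ consists of the edges of $G_k$ with $J_{G_k}\ge\tau_k$. Under the *ranking rule*, $G_{k+1}$ is obtained by deleting the $\lfloor f_k\|G_k\|\rfloor$ edges with the smallest $J_{G_k}$, with ties broken arbitrarily.

For a relation $E\subset M\times M$, write $E(x)=\{y:(x,y)\in E\}$ and define the *overlap*
$$\Theta_E(x,y)=\frac{2\mu(E(x)\cap E(y))}{\mu(E(x))+\mu(E(y))}.$$
If $E$ is symmetric, $\widehat G[E]$ is the graph formed by the edges of $\widehat G$ that lie in $E$.

Let $\omega_m$ be the volume of the Euclidean unit ball. Two unit balls at distance $t\le2$ have overlap
$$\theta(t)=\frac{2\omega_{m-1}}{\omega_m}\int_{t/2}^1(1-s^2)^{(m-1)/2}\,ds,$$
and $\theta(t)=0$ for $t\ge2$. Normal coordinates and the uniform continuity of $\rho$ give, uniformly in $x,y$,
$$\Theta_{D_g(\ell)}(x,y)=\theta\big(d_g(x,y)/\ell\big)+o(1)\qquad(\ell\to0).\tag{1}$$
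We set
$$\theta_*=\theta(1),\qquad\kappa=-\theta'(1)=\frac{\omega_{m-1}}{\omega_m}\Big(\frac34\Big)^{\frac{m-1}2},\qquad j(s)=\frac{as}{2-as},\qquad h=\frac{r^2}{8(m+1)}.$$

**Problem statement and main results.** We want to describe $d_{G_k}$ as $k$ grows. The critical threshold is
$$\tau_c=j(\theta_*).$$
For $p=0$ it is about $0.243$ when $m=2$, and $5/27$ when $m=3$. Theorems 3.3 and 3.5 treat arbitrary closed manifolds. The main result is Theorem 4.4.

Below, $r$ is always sufficiently small. Constants may depend on the geometry and on $p$, but not on $r$, $q$ or $n$.

## 3 Filtering on an arbitrary manifold

We first replace neighbor counts by volumes. Let $W=q+(a-q)\mathbf 1_{D(r)}$ be the connection probability.

**Lemma 3.1.** *Let $q\le r^m$, $0<\delta\le1$ and $\delta^2nr^m\ge C\ln n$, with $C$ large. Fix at most $n$ symmetric Borel relations. With probability at least $1-n^{-2}$, the following holds for each of these relations $E$ and all distinct $x,y\in V$. In $\widehat G[E]$, the degree of $x$ and the number of common neighbors of $x,y$ are within $\delta nr^m$ of, respectively,*
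$$n\int_{E(x)}W(x,z)\,d\mu(z)\qquad\text{and}\qquad n\int_{E(x)\cap E(y)}W(x,z)W(y,z)\,d\mu(z).$$

*Proof.* Given the position of $x$, or of $x$ and $y$, each count is binomial with mean $O(nr^m)$. The mean differs from the displayed value by $O(r^m)$. Bernstein's inequality bounds each failure probability by $2\exp(-c\delta^2nr^m)$. There are at most $n^3$ counts. ∎

The Jaccard index is the number of common neighbors divided by the sum of the degrees minus that number. Sandwiching these counts gives the following.

**Corollary 3.2.** *Assume the conclusion of Lemma 3.1 for $E^-$ and $E^+$. Suppose $E^-\subset E\subset E^+\subset D(r)$, and that for all $x$,*
$$\mu(E(x))\ge cr^m,\qquad\mu(E^+(x)\setminus E^-(x))\le\varepsilon r^m.$$
*Let $H$ contain $\widehat G[E^-]$ and have, at each vertex, at most $\varepsilon nr^m$ edges outside $\widehat G[E^+]$. Then $J_H=j(\Theta_E)+O(\varepsilon+\delta)$ for all pairs of vertices.*

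This holds for all such $H$ at once, so it applies to graphs that depend on $\widehat G$.

### 3.1 Fixed threshold

**Theorem 3.3 (Critical threshold).** *Suppose $r\to0$, $nr^m/\ln n\to\infty$ and $q=o(r^m)$. Use the threshold rule with a constant $\tau$.*

*(a) If $0<\tau<\tau_c$, then with high probability, for every $k\ge1$, the graph $G_k$ contains $\widehat G\cap G^*$ and $d_{G_k}$ is a 2-approximation.*

*(b) If $\tau_c<\tau<j(1)$, define $\lambda\in(0,1)$ by $j(\theta(\lambda))=\tau$. For fixed $k\ge1$ and $\varepsilon>0$, with high probability*
$$\widehat G[D((\lambda^k-\varepsilon)r)]\subset G_k\subset\widehat G[D((\lambda^k+\varepsilon)r)].$$
*For each fixed $c$, with high probability the final graph $\bigcap_kG_k$ does not give a $c$-approximation.*

*Proof.* Apply Lemma 3.1 with $\delta\to0$ slowly. Taking for $E$ the complement of $D(r)$ shows that every vertex has $o(nr^m)$ inserted edges. Put $H_0=\widehat G\cap G^*$. By Corollary 3.2 and (1), every $H$ with $H_0\subset H\subset\widehat G$ satisfies
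$$J_H(x,y)=j\big(\theta(d_{g_0}(x,y)/r)\big)+o(1).\tag{2}$$

(a) By (2) and induction, no edge of $H_0$ is ever deleted. Also by (2), the ends of any edge of $G^*$ or of $G_1$ have positive index in $H_0$, and hence a common neighbor in $H_0$. Since $H_0\subset G^*$ and $H_0\subset G_k\subset G_1$, both inequalities follow.

(b) We use induction on $k$, starting from (2). If the claim holds for $k$ with a small tolerance $\varepsilon'$, Corollary 3.2 gives
$$J_{G_k}(x,y)=j\big(\theta(d_{g_0}(x,y)/(\lambda^kr))\big)+O_k(\varepsilon')+o(1).$$
The function $j\circ\theta$ is strictly decreasing on $[0,2]$, and $\lambda^{k+1}<\lambda^k-\varepsilon'$. Taking $\varepsilon'$ small enough gives the claim for $k+1$.

Thus, for any fixed $\varepsilon$, the final graph has no edge longer than $\varepsilon r$. With high probability $G^*$ has an edge longer than $r/2$. Its ends are at distance at least $1/(2\varepsilon)$ in the final graph. ∎

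### 3.2 Near-critical threshold

From now on $\mu$ is smooth. For a metric $g$, write $\mu=\rho\,\mathrm{vol}_g$ and define
$$Q=\mathrm{Ric}-3\,\frac{\nabla^2\rho}{\rho},\qquad P(g)=Q+\frac{\operatorname{tr}Q}{m+2}\,g.$$
Our metrics will range over compact, smooth, finite-dimensional families, and all estimates are uniform over such a family. Let $\mathcal A$ be the annulus $\{1/2\le|v|\le3/2\}$ in a tangent space. See [3] for related work on intersections of geodesic balls.

**Lemma 3.4.** *Let $F(v)=\Theta_{D_g(r)}(x,\exp_x(rv))$. Then $F(v)=\theta(|v|)+O(r)$ in $C^1(\mathcal A)$. For a unit vector $e$ and $t=1+O(r^2)$,*
$$F(te)=\theta_*+\kappa\big(hP(e,e)-(t-1)\big)+O(r^3).$$

*Proof.* Use the coordinates $w\mapsto\exp_x(rw)$. The standard expansions in normal coordinates are
$$r^{-2}d_g(\exp_xrv,\exp_xrw)^2=|v-w|^2-\tfrac{r^2}{3}\mathrm{Rm}(v,w,w,v)+O(r^3),\tag{3}$$
$$d\mu=\rho(x)r^m\Big(1+r\,d\ln\rho(w)-\tfrac{r^2}6Q(w,w)+O(r^3)\Big)dw.$$
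The left side of (3) and the last bracket extend smoothly to $r=0$. For $v\in\mathcal A$ the two boundary spheres meet transversally. So $F$ is smooth in $(r,v)$ up to $r=0$, which proves the first claim. It then suffices to prove the second claim for $t=1$.

Let $B,B'$ be the Euclidean unit balls about $0$ and $e$, and let $L=B\cap B'$. Put $S_i=\int_0^{\pi/3}\sin^i\alpha\,d\alpha$, so that $|L|=\theta_*\omega_m=2\omega_{m-1}S_m$. Let $\Delta$ be the measure of the intersection of the two geodesic balls, minus $\theta_*/2$ times the sum of their measures, in units of $\rho(x)r^m$. Then
$$F(e)-\theta_*=\Delta/(\omega_m+O(r)).$$

By (3), the boundary of the second ball is displaced from $e+\nu$, where $|\nu|=1$, outward by $\frac{r^2}6\mathrm{Rm}(e,\nu,\nu,e)+O(r^3)$. The integral of $\mathrm{Rm}(e,\nu,\nu,e)$ over the cap $\nu\cdot e\le-1/2$ is $\omega_{m-1}S_m\mathrm{Ric}(e,e)$. Over the whole sphere it is $\omega_m\mathrm{Ric}(e,e)$. The first is $\theta_*/2$ times the second, so the displacement contributes only $O(r^3)$ to $\Delta$.

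The density contributes through the functional
$$\mathcal D(f)=\int_Lf-\frac{\theta_*}2\Big(\int_Bf+\int_{B'}f\Big).$$
It vanishes on affine functions, by symmetry about $e/2$. Take the first axis along $e$, and put
$$Z=\frac{\omega_{m-1}(\sqrt3/2)^{m+1}}{m+1}=\frac{3\kappa\omega_m}{4(m+1)}.$$
Integration by parts gives $(m+2)S_{m+2}=(m+1)S_m-\frac12(\sqrt3/2)^{m+1}$. Slicing $L$, we get, for $i\ge2$,
$$\int_Lw_i^2=\frac{2\omega_{m-1}S_{m+2}}{m+1}=\frac{|L|-Z}{m+2},$$
$$\int_Lw_1^2=\omega_{m-1}\int_0^{\pi/3}\big(\cos^2\alpha+(1-\cos\alpha)^2\big)\sin^m\alpha\,d\alpha=\frac{|L|-Z}{m+2}+\frac{|L|}2-Z.$$
The ball terms in $\mathcal D$ cancel exactly the terms containing $|L|$, and mixed monomials integrate to zero. Hence $\mathcal D(Q)=-ZP(e,e)$, and
$$\Delta=\tfrac{r^2}6ZP(e,e)+O(r^3)=\omega_m\kappa hP(e,e)+O(r^3).\qquad∎$$

We also need to compare the normal coordinates of nearby metrics. If $g'-g=O(r^2)$ within the family, then
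$$\Phi(v):=r^{-1}(\exp^{g'}_x)^{-1}\exp^g_x(rv)=v+O(r^3)\quad\text{in }C^1(\{|v|\le2\}).\tag{4}$$
Indeed, $(\exp^{g'}_x)^{-1}\circ\exp^g_x$ is smooth in all its arguments, agrees with the identity to first order at $0$, and is the identity when $g'=g$. In particular,
$$d_{g'}(x,\exp^g_x(rv))=r\big(|v|_{g'}+O(r^3)\big).\tag{5}$$

**Theorem 3.5 (The first rounds).** *Let $\sigma$ be a constant such that $\sigma g_0-P(g_0)$ is positive definite. Use the threshold $\tau=j(\theta_*+\kappa h\sigma)$, and put*
$$g_k=g_0+2kh\big(\sigma g_0-P(g_0)\big).$$
*There are $c,C>0$ such that the following holds for small $r$. If $q\le r^{m+3}$ and $nr^{m+6}\ge C\ln n$, then with probability at least $1-1/n$, for all $1\le k\le c\ln(1/r)$,*
$$\widehat G[D_{g_k}(r(1-r^{5/2}))]\subset G_k\subset\widehat G[D_{g_k}(r(1+r^{5/2}))].$$

*Proof.* We prove the inclusions with $\varepsilon_k=C_1^kr^3$ in place of $r^{5/2}$. Here $C_1$ is a large constant, and $c$ is chosen so that $\varepsilon_k\le r^{5/2}$. Apply Lemma 3.1 with $\delta=r^3$ to the relations $D_{g_k}(r(1\pm\varepsilon_k))$ and to the complement of $D(r)$. Since $g_{k+1}\ge(1+c'h)g_k$ for some $c'>0$, the outer relation for $k+1$ lies inside the inner relation for $k$.

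By the inductive hypothesis and Corollary 3.2,
$$J_{G_k}=j(\Theta_{D_{g_k}(r)})+O(\varepsilon_k).$$
This also holds for $k=0$, because each vertex has $O(nr^{m+3})$ inserted edges.

By (1), edges of $g_k$-length below $r/2$ pass the test, and those above $3r/2$ fail it. In between, Lemma 3.4 shows that the overlap decreases along each ray at a rate bounded below. Since $g_k=g_0+O(r)$, it crosses $\theta_*+\kappa h\sigma$ at
$$t=1+h\big(P(g_0)-\sigma g_0\big)(e,e)+O(r^3).$$
By (5), the crossing is at $g_{k+1}$-distance $r(1+O(r^3))$. The error in the index moves it by a relative amount $O(\varepsilon_k)$. This proves the inclusions for $k+1$ if $C_1$ is large. ∎

## 4 The locally homogeneous case

The preceding argument loses a constant factor in each round. To change the shape of the space we need order $r^{-2}$ rounds, and the geometric error must stay small throughout.

Assume now that $(M,g_0)$ is *locally homogeneous*: the isometry group $\Gamma$ of its universal cover is transitive. Let $\mu$ be the normalized volume. We call an object on $M$ *invariant* if its lift is $\Gamma$-invariant. Our computations take place in balls of radius $O(r)$, so we may do them on the cover, at a base point $o$.

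The invariant metrics form an open cone in a finite-dimensional space. Each has constant scalar curvature $R$ and normalized volume $\mu$. Therefore
$$P(g)=\mathrm{Ric}+\frac{R}{m+2}\,g.$$
Fix a compact set $\mathcal K$ of invariant metrics. For $g\in\mathcal K$ and an invariant function $u$ on its unit tangent bundle, define a perturbed ball by
$$E_{g,u}(x)=\{\exp_x(rte):|e|_g=1,\ 0\le t\le1+u(e)\}.$$
Norms and Lipschitz constants of $u$ are taken on the unit sphere at $o$. On that sphere, define
$$\mathcal Tu(e)=\frac1{\kappa\omega_m}\Big(\int_{|\nu\cdot e|\ge1/2}u(\nu)\,d\nu-\theta_*\int u(\nu)\,d\nu\Big).$$
The kernel is bounded, so $\|\mathcal Tu\|_\infty=O(\|u\|_2)$.

**Lemma 4.1.** *Suppose $\|u\|_\infty\le r^{5/2}$ and $\mathrm{Lip}(u)\le1$. Put $F_u(v)=\Theta_{E_{g,u}}(o,\exp_o(rv))$. Then:*

*(i) $\Theta_{E_{g,u}}=\Theta_{D_g(r)}+O(r^{5/2})$ everywhere;*

*(ii) $F_u-F_0$ is $O(r)$-Lipschitz on $\mathcal A$;*

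*(iii) $F_u(te)-F_0(te)=\kappa\,\mathcal Tu(e)+O(r^{7/2})$ for $|t-1|\le r$.*

*Proof.* Write $N_x=E_{g,u}(x)$, $B_x=E_{g,0}(x)$ and $\chi_x=\mathbf 1_{N_x}-\mathbf 1_{B_x}$. The function $\chi_x$ is supported in a shell of relative thickness $2r^{5/2}$, which gives (i).

Let $y=\exp_o(rte)$ with $te\in\mathcal A$. All the sets $N_x$ have the same volume, so
$$F_u-F_0=\frac{\int\chi_o\mathbf 1_{N_y}+\int\chi_y\mathbf 1_{B_o}-F_0\int\chi_o}{\mathrm{vol}(N_o)}.\tag{6}$$
If $z=\exp_o(rs\nu)$ with $|\nu|=1$ and $s=1+O(r)$, then (3) gives
$$r^{-2}d_g(y,z)^2=1-2t(\nu\cdot e-t/2)+O(r).\tag{7}$$
Thus, outside a band of directions of measure $O(r)$, the sign of $\nu\cdot e-t/2$ determines whether $z$ lies in $N_y$, and likewise in $B_y$. The same holds with $o$ and $y$ exchanged.

Since $\Gamma$ is a transitive Lie group, we can choose $\varphi_y\in\Gamma$ smoothly in $y$ near $o$, with $\varphi_y(o)=y$ and $\varphi_o=\mathrm{id}$. The first two integrals in (6) are the integrals of $\chi_o$ over $\varphi_yN_o$ and over $\varphi_y^{-1}B_o$.

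For (ii), move $y$ by a distance $\delta r$, with $\delta\le r$. The points of these two sets move by $O(\delta r)$. Each set is bounded by a radial graph with Lipschitz constant at most 1, so it changes only in a layer of radial thickness $O(\delta r)$. By (7), applied at the center of the set, this layer meets the support of $\chi_o$ only in a set of directions of measure $O(r)$. Each integral therefore changes by $O(\delta r)\,r^m$. The last term in (6) contributes $O(r^{5/2})$ to the Lipschitz constant. This proves (ii).

For (iii), polar coordinates and (7) give
$$r^{-m}\int\chi_o\mathbf 1_{N_y}=\int_{\nu\cdot e\ge1/2}u+O(r^{7/2}),\qquad r^{-m}\int\chi_o=\int u+O(r^{7/2}).$$
The second integral in (6) has the same form as the first, with $e$ replaced by $(d\varphi_y)^{-1}e'$. Here $e'$ is the unit vector at $y$ pointing to $o$. The vector $(d\varphi_y)^{-1}e'$ depends smoothly on $rt$ and tends to $-e$ as $rt\to0$, so it equals $-e+O(r)$. Substituting into (6) and using $F_0=\theta_*+O(r)$ proves (iii). ∎

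The next lemma explains why the limit is an evolution of Riemannian metrics: only the ellipsoidal deformations of a neighborhood persist.

**Lemma 4.2.** *The operator $\mathcal T$ fixes the spherical harmonics of degrees 0 and 2, and annihilates those of odd degree. In each even degree $l\ge4$ it acts as a scalar of modulus at most $\gamma$, where $\gamma=\gamma(m)<1$.*

*Proof.* The kernel is even, so odd functions are annihilated.

Two Euclidean balls of radius $s$ at distance 1 have overlap $\theta(1/s)$, whose derivative at $s=1$ is $\kappa$. Computing this derivative from the motion of the boundaries gives $\kappa\,\mathcal T1$. So $\mathcal T1=1$.

Let $L_{l,m}$ be the Legendre polynomial of degree $l$ in dimension $m$, normalized by $L_{l,m}(1)=1$; see [1, Chapter 2]. By the Funk–Hecke formula, the eigenvalue in even degree $l\ge2$ is
$$\frac{2(m-1)\omega_{m-1}}{\kappa\omega_m}\int_{1/2}^1L_{l,m}(s)(1-s^2)^{\frac{m-3}2}ds=2L_{l-1,m+2}(1/2).$$
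The equality uses the identity
$$\frac d{ds}\Big[(1-s^2)^{\frac{m-1}2}L_{l-1,m+2}(s)\Big]=-(m-1)(1-s^2)^{\frac{m-3}2}L_{l,m}(s).$$
For $l=2$ the eigenvalue is 1.

Let $\xi$ be a coordinate of a uniform point on $S^m$. Laplace's integral formula states that
$$L_{l-1,m+2}(1/2)=\mathbb E\big(\tfrac12+i\tfrac{\sqrt3}2\xi\big)^{l-1}.$$
Put $X=\frac14+\frac34\xi^2$, which is less than 1 almost surely. For $l\ge4$ the modulus of the eigenvalue is at most
$$\gamma:=2\,\mathbb EX^{3/2}<2\,\mathbb EX=\frac12+\frac3{2(m+1)}\le1.\qquad∎$$

Fix a number $\sigma_{\max}$. For a constant $A$ chosen below, call $u$ *admissible* if
$$\|u\|_2\le Ar^3,\qquad\|u\|_\infty\le r^{5/2},\qquad\mathrm{Lip}(u)\le1.$$

**Lemma 4.3.** *There is $A$ such that the following holds for small $r$. Let $g\in\mathcal K$, let $u$ be admissible, and let $|\sigma|\le\sigma_{\max}$. Put*
$$E^\sigma=\{\Theta_{E_{g,u}}\ge\theta_*+\kappa h\sigma\},\qquad\psi=P(g)-\sigma g.$$

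*(a) $E^\sigma=E_{g,w}$ with $w(e)=h\psi(e,e)+O(r^3)$. For $\sigma<\sigma'$, the measure of $E^\sigma(x)\setminus E^{\sigma'}(x)$ lies between two positive constant multiples of $h(\sigma'-\sigma)r^m$.*

*(b) $E^\sigma=E_{g',u'}$ for an invariant metric $g'=g-2h\psi+O(r^3)$ and an admissible $u'$.*

*Proof.* We take $r\le1/A$. Within this proof, the implied constants do not depend on $A$.

(a) By (1) and Lemma 4.1(i), $E^\sigma$ lies between $D_g(r/2)$ and $D_g(3r/2)$. By Lemmas 3.4 and 4.1(ii), on $\mathcal A$ the function $F_u$ is $\theta(|v|)$ plus an $O(r)$-Lipschitz function. Its radial difference quotients therefore lie between two negative constants. It follows that $E^\sigma=E_{g,w}$ with $\mathrm{Lip}(w)=O(r)$, and the estimate on measures also follows.

By Lemmas 3.4 and 4.1(iii), at $t=1+h\psi(e,e)+\mathcal Tu(e)$ we have $F_u(te)=\theta_*+\kappa h\sigma+O(r^3)$. Hence
$$w(e)=h\psi(e,e)+\mathcal Tu(e)+O(r^3).\tag{8}$$
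Since $\|\mathcal Tu\|_\infty=O(Ar^3)$, this proves (a) once $A$ is fixed.

(b) The projection of $u$ onto degrees 0 and 2 is $b(e,e)$ for a symmetric bilinear form $b$. The projection commutes with the stabilizer of $o$, so $b$ is invariant. By Lemma 4.2,
$$\mathcal Tu(e)=b(e,e)+\zeta(e),\qquad\|\zeta\|_2\le\gamma Ar^3,\qquad|b|+\|\zeta\|_\infty=O(Ar^3).$$
Set $g'=g-2h\psi-2b$. In rescaled $g'$-normal coordinates, the boundary of $E^\sigma(o)$ is parametrized by $Y(e)=\Phi((1+w(e))e)$. By (4) and (8),
$$|Y(e)|_{g'}=1+\zeta(e)+O(r^3).$$
Both $Y(e)-e$ and $|Y(e)|_{g'}$ are $O(r)$-Lipschitz. So $\pi=Y/|Y|_{g'}$ is a homeomorphism between the two unit spheres, with bi-Lipschitz constant $1+O(r)$.

Define $u'(\pi(e))=|Y(e)|_{g'}-1$. It is invariant, because $E^\sigma$ and $g'$ are, and $E^\sigma=E_{g',u'}$. Moreover,
$$\mathrm{Lip}(u')=O(r),\qquad\|u'\|_\infty=O((A+1)r^3),\qquad\|u'\|_2\le(1+O(r))(\gamma A+C_0)r^3,$$
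with $C_0$ independent of $A$. Take $A=2C_0/(1-\gamma)$. Then $u'$ is admissible for small $r$. ∎

We can now state the main result. Let $\sigma$ or $\beta$ be a Lipschitz function on $[0,T]$. We pair each rule with an ordinary differential equation on the invariant metrics.

- **Threshold rule** with $\tau_k=j(\theta_*+\kappa h\,\sigma(kh))$:
$$\partial_tg=-2\,\mathrm{Ric}+2\Big(\sigma(t)-\frac R{m+2}\Big)g.\tag{9}$$
- **Ranking rule** with $f_k=mh\,\beta(kh)$:
$$\partial_tg=-2\,\mathrm{Ric}+2\Big(\beta(t)+\frac Rm\Big)g.\tag{10}$$

For $\sigma=0$, equation (9) is a Ricci–Bourguignon flow [2]. Since $R$ is constant in space, both equations are Ricci flow up to changes of scale and time.

**Theorem 4.4 (Ricci flow).** *Let $(M,g_0)$ be closed, connected and locally homogeneous, of dimension $m\ge2$, and let $\mu$ be its normalized volume. Use either rule above. Suppose that the solution of the corresponding equation with $g(0)=g_0$ exists on $[0,T]$, and that $\partial_tg$ is positive definite there.*

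*Then there are $C,r_0>0$, depending on $(M,g_0)$, $p$, $T$ and the schedule, with the following property. If*
$$r\le r_0,\qquad q\le r^{m+3},\qquad n\ge\exp(C/r^2),$$
*then with probability at least $1-1/n$,*
$$\max_{1\le k\le T/h}\ \max_{x,y\in V}\ \big|r\,d_{G_k}(x,y)-d_{g(kh)}(x,y)\big|\le Cr.$$

*Proof.* We construct a deterministic sequence of relations, show that the graphs follow it, and then compare distances.

*Step 1: the deterministic sequence.* Let $\mathcal K$ be a compact neighborhood of the trajectory. Start from $E_0=D(r)=E_{g_0,0}$. Given $E_k=E_{g_k,u_k}$ with $u_k$ admissible, set
$$\theta_k=\theta_*+\kappa h\sigma_k,\qquad E_{k+1}=\{\Theta_{E_k}\ge\theta_k\},$$
with $\sigma_k$ chosen below. These relations are symmetric. Lemma 4.3(b) supplies $g_{k+1}$ and $u_{k+1}$. Write $v_k=\mu(E_k(x))$.

The inserted edges affect the first round, and we account for them exactly. For $E=M\times M$, the two integrals in Lemma 3.1 are
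$$a\bar v_0:=q+(a-q)v_0\qquad\text{and}\qquad q^2+2q(a-q)v_0+(a-q)^2v_0\,\Theta_{E_0}(x,y).$$
The Jaccard index formed from them is a function $j_0(\Theta_{E_0})$. Since $q\le r^{m+3}$, we have $j_0=j+O(r^3)$ in $C^1[0,1]$ and $\bar v_0=v_0(1+O(r^3))$. For $k\ge1$ put $j_k=j$ and $\bar v_k=v_k$.

For the threshold rule, choose $\sigma_k$ so that $j_k(\theta_k)=\tau_k$. Then $\sigma_k=\sigma(kh)+O(r)$.

For the ranking rule, choose $\sigma_k$ so that $v_{k+1}=(1-f_k)\bar v_k$. By Lemma 4.3(a) and $\|u_k\|_2=O(r^3)$, the ratio $v_{k+1}/v_k$ is continuous in $\sigma_k$ and equals
$$1+mh\Big(\frac{R(g_k)}m+\frac{R(g_k)}{m+2}-\sigma_k\Big)+O(r^3).$$
So such a choice exists, and it satisfies
$$\sigma_k=\beta(kh)+\frac{R(g_k)}m+\frac{R(g_k)}{m+2}+O(r).$$
We fix $\sigma_{\max}$ in advance to exceed by 1 the absolute values of these main terms on $[0,T]\times\mathcal K$.

Let $\Psi(t,g)$ be the right side of (9) or (10). For either rule,
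$$g_{k+1}=g_k+h\Psi(kh,g_k)+O(r^3).$$
The exact solution satisfies the same recursion with error $O(h^2)$, and $\Psi$ is Lipschitz on $[0,T]\times\mathcal K$. The discrete Gronwall inequality gives
$$g_k=g(kh)+O(r)\qquad(k\le T/h).\tag{11}$$
In particular $g_k$ stays in $\mathcal K$, so the construction continues up to time $T$. Since $\partial_tg$ is positive definite, we also have $g_{k+1}\ge(1+ch)g_k$ for some $c>0$.

*Step 2: the graphs follow the sequence.* For $k\ge1$ and $|\varepsilon|\le r^3$, put
$$E_{k,\varepsilon}=\{\Theta_{E_{k-1}}\ge\theta_{k-1}-\varepsilon\}.$$
These relations increase with $\varepsilon$. Lemma 4.3(a) and (5) give
$$|\mu(E_{k,\varepsilon}(x))-v_k|\asymp|\varepsilon|r^m,\tag{12}$$
$$D_{g_k}(r-C_2r^4)\subset E_{k,\varepsilon}\subset D_{g_k}(r+C_2r^4)\tag{13}$$
for a constant $C_2$. Put $E_{0,\varepsilon}=E_0$. Since $g_{k+1}\ge(1+ch)g_k$, it follows that
$$E_{k+1,r^3}\subset E_{k,-r^3}\subset D(r).\tag{14}$$

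Let $\varepsilon_k=C_1^kn^{-1/4}$, with $C_1$ a large constant. If $C$ is large in terms of $C_1$ and $T$, then $\varepsilon_k\le r^3$ for all $k\le T/h$. Apply Lemma 3.1 with $\delta=n^{-1/4}$ to $M\times M$ and to all the relations $E_{k,\pm\varepsilon_k}$ and $E_{k,\pm\varepsilon_k/2}$. We claim that on the resulting event,
$$\widehat G[E_{k,-\varepsilon_k}]\subset G_k\subset\widehat G[E_{k,\varepsilon_k}]\qquad(1\le k\le T/h).\tag{15}$$

Suppose that $k=0$ or that (15) holds for $k$. By Lemma 3.1, Corollary 3.2 and (12),
$$J_{G_k}=j_k(\Theta_{E_k})+O(\varepsilon_k),\qquad\|G_k\|=\tfrac12an^2\big(\bar v_k+O(\varepsilon_kr^m)\big).\tag{16}$$
The implied constants do not depend on $k$ or $C_1$. By (14), $G_k$ contains $\widehat G[E_{k+1,r^3}]$. The derivative of $j_k$ is bounded below by a positive constant. For the threshold rule, (15) for $k+1$ now follows if $C_1$ is large.

For the ranking rule, (16) and the choice of $\sigma_k$ give
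$$\|G_{k+1}\|=\tfrac12an^2\big(v_{k+1}+O(\varepsilon_kr^m)\big).$$
Consider the subgraphs $H^\pm=\widehat G[E_{k+1,\pm\varepsilon_{k+1}/2}]$ of $G_k$. By (12), for large $C_1$,
$$\|H^-\|<\|G_{k+1}\|<\|H^+\|.$$
So some surviving edge has overlap below $\theta_k+\varepsilon_{k+1}/2$, and some deleted edge has overlap at least $\theta_k-\varepsilon_{k+1}/2$. By (16), every edge with overlap at least $\theta_k+\varepsilon_{k+1}$ ranks strictly above the first of these, and so survives. Every edge with overlap below $\theta_k-\varepsilon_{k+1}$ ranks strictly below the second, and so is deleted. This proves (15).

*Step 3: shortest paths.* By (13) and (15),
$$\widehat G[D_{g_k}(r-r^2)]\subset G_k\subset\widehat G[D_{g_k}(r+r^2)].$$
The second inclusion gives $d_{g_k}\le(r+r^2)d_{G_k}$.

For the reverse bound, note that $D_{g_k}(r-r^2)\subset D(r)$. Its pairs are therefore edges of $\widehat G$ independently with probability $a$. Fix $k$ and $x,y\in V$, and measure lengths in $g_k$.

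- If $d_{g_k}(x,y)>r-r^2$, take the point at distance $r-2r^2$ from $x$ on a shortest geodesic to $y$. We ask that the ball of radius $r^2$ about it contain a $\widehat G$-neighbor of $x$. That vertex is a $G_k$-neighbor of $x$, and it is closer to $y$ by at least $r-3r^2$.
- Otherwise, we ask that the ball of radius $r^2$ about the midpoint contain a common $\widehat G$-neighbor of $x$ and $y$. Then $d_{G_k}(x,y)\le2$.

Each request fails with probability at most $(1-cr^{2m})^{n-2}$. So all of them hold with probability at least $1-n^{-2}$. Following them from $x$ to $y$ gives
$$d_{G_k}(x,y)\le\frac{d_{g_k}(x,y)}{r-3r^2}+2.$$
The diameters of the metrics $g_k$ are bounded, so $r\,d_{G_k}=d_{g_k}+O(r)$. Together with (11), this proves the theorem. ∎

The condition $\partial_tg>0$ restricts the schedule, but it does not limit how much of the Ricci flow can be seen.

**Corollary 4.5.** *Let $(M,g_0)$ and $\mu$ be as in Theorem 4.4. Suppose the volume-normalized Ricci flow $\bar g(s)$ from $g_0$ exists on $[0,S]$. Then there is a ranking schedule with the following property. Under the conditions on $r,q,n$ in Theorem 4.4, with probability at least $1-1/n$, a multiple of the last shortest path metric is within $O(r)$ of $d_{\bar g(S)}$.*

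*In particular, for any left-invariant metric on $S^3=SU(2)$ and any $\varepsilon>0$, the schedule can be chosen so that, for small $r$, this multiple is within $\varepsilon$ of a round metric of the same volume.*

*Proof.* Let $\mathrm{Ric}^\circ=\mathrm{Ric}-Rg/m$, which is unchanged when $g$ is rescaled. Then $\partial_s\bar g=-2\,\mathrm{Ric}^\circ(\bar g)$. Choose $c_0>0$ such that $c_0\bar g-\mathrm{Ric}^\circ(\bar g)$ is positive definite on $[0,S]$. Set
$$\beta(t)=\frac{c_0}{1+2c_0t},\qquad g(t)=(1+2c_0t)\,\bar g\Big(\frac{\ln(1+2c_0t)}{2c_0}\Big).$$
Then $\partial_tg=2c_0\bar g-2\,\mathrm{Ric}^\circ(\bar g)$ is positive definite, and $g$ solves (10). Apply Theorem 4.4 with $T=(e^{2c_0S}-1)/(2c_0)$.

Isenberg and Jackson [11] proved that the normalized Ricci flow from any left-invariant metric on $SU(2)$ exists for all time and converges to a round metric. Taking $S$ large gives the last statement. ∎

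**Discussion on the parameters.** A varying schedule is not needed to see a change of shape. Let $M$ be the product of a closed hyperbolic surface and a circle, and filter at exactly $\tau_c$ in every round. The solution of (9) with $\sigma=0$ is
$$g(t)=\big(1+\tfrac{14}5t\big)\,g_{\mathrm{hyp}}+\big(1+\tfrac{14}5t\big)^{2/7}dz^2,$$
and Theorem 4.4 applies for every $T$. Distances along the surface grow like $t^{1/2}$, and distances along the circle like $t^{1/7}$.

The deletion probability changes $\tau_c$, but it changes neither the flow nor its speed. The ranking rule needs no knowledge of $p$ or $\tau_c$.

## 5 Concluding remarks

Below its critical threshold, the Jaccard filter can safely be repeated. Near that threshold it deforms the metric it was meant to recover, and on locally homogeneous manifolds the deformation is Ricci flow.

Theorem 4.4 needs both local homogeneity and an exponentially large sample. We have not proved that either is necessary, but the following calculation suggests a real obstruction. Theorem 3.5 points to the equation $\partial_tg=-2P(g)+2\sigma g$, in which $\mu$ is fixed and so its density evolves with $g$. Linearize it at a flat torus with uniform measure and $\sigma=0$, using perturbations that depend on one coordinate. Let $\phi$ be the logarithmic scale of the transverse directions and $\eta$ the variation of $\ln\rho$. Then
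$$\partial_t\begin{pmatrix}\phi\\ \eta\end{pmatrix}=\frac1{m+2}\begin{pmatrix}3m&3\\-4(m^2-1)&-6(m+1)\end{pmatrix}\partial_1^2\begin{pmatrix}\phi\\ \eta\end{pmatrix}.$$
The determinant is negative, so one mode obeys a backward heat equation. We therefore conjecture that, when $n$ is polynomial in $1/r$, near-critical filtering amplifies sampling noise into clusters that the hidden space does not have. It would also be interesting to know whether a degree-corrected index removes this mode and yields Ricci flow on every closed manifold.
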